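\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\CK}{{\omega_1^{\mathrm{CK}}}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\Sm}{\mathcal{S}}
\newcommand{\KO}{\mathcal{O}}
\newcommand{\att}{\rightarrowtail}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{On the Complexity of the Supercore\\ of Cooperative Games with Finitely Many Players}
\author{Claude}
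\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The imputations of a cooperative game with transferable utility form an argumentation framework. Its grounded extension is Roth's supercore, which is generated from the core by a transfinite iteration. We determine how long this iteration can be in games with finitely many players. For integer worths the possible lengths are exactly the ordinals up to and including $\CK+1$, one more than the maximum for computable argumentation frameworks. For real worths they are exactly the countable ordinals. We construct a single superadditive game with integer worths in which membership of a rational point in the supercore is $\Pi^1_1$-complete. We also show that every compact subset of a Euclidean space is, up to an affine embedding, a relatively clopen part of a supercore, and we characterize the sets obtained from rational games and rational embeddings. Every length up to $\CK+1$ persists on a non-empty open set in the space of all (not necessarily superadditive) games with a suitable number of players, and almost no game exceeds this bound.
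\end{abstract}

\section{Introduction}

Cooperative games are one of the applications with which Dung \cite{Dung} introduced abstract argumentation frameworks (AFs). A game assigns a worth to each coalition of a finite set of players. The arguments are the ways of dividing the worth of the grand coalition, and one division attacks another if some coalition both prefers it and can afford it. The stable extensions of this AF are the solutions of von Neumann and Morgenstern \cite{vNM}. A game may have many solutions, and Lucas \cite{Lucas} showed that it may have none. Roth \cite{Roth} proposed the \emph{supercore}, which always exists, is unique, contains the core, and is contained in every solution. Young, Kohan Marzag\~ao and Murphy \cite{YKM} identified it with the grounded extension.

The grounded extension is obtained by accepting the unattacked arguments, then the arguments which these defend, and so on through the ordinals. The number of steps required is the \emph{grounding ordinal}. Andrews and San Mauro \cite{AS} proved that the grounding ordinals of computable AFs are the ordinals $\le\CK$, where $\CK$ is the first non-computable ordinal, and that the grounded extension of a computable AF can be $\Pi^1_1$-complete. They point to the supercore as an application.

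Their theorems do not, however, determine what happens in games. The AF of a game is generally uncountable, so an upper bound for computable AFs need not hold for it. As for lower bounds, their examples are built from arbitrary computable trees, whereas the AF of a game is specified by finitely many numbers and its attacks are coordinatewise comparisons on a simplex. Restrictions on the attack relation can lower the complexity a great deal: in computably finitary AFs, grounded acceptance is only $\Sigma^0_1$-complete \cite{ASfin,XuLuo}. In a game with rational worths, each finite stage of the iteration is a finite union of polytopes and can be computed. One might therefore hope for an algorithm, or at least a short limiting procedure, that finds the supercore, perhaps after discarding a null set of degenerate games.

We show that there is no such procedure. We identify the $n$-player games with the points of $\RR^{2^n-1}$; the words ``open'' and ``null'' refer to this space.

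\begin{theorem}\label{main:ordinals}
For an ordinal $\alpha$, the following are equivalent:
\begin{enumerate}
\item $\alpha\le\CK+1$;
\item $\alpha$ is the grounding ordinal of a superadditive game with integer worths;
\item for some $n$, every game in some non-empty open set of $n$-player games has grounding ordinal $\alpha$;
\item for some $n$, the set of $n$-player games with grounding ordinal $\alpha$ is not Lebesgue null.
\end{enumerate}
The grounding ordinals of games with arbitrary real worths are exactly the countable ordinals.
\end{theorem}

Thus a finite table of integers can produce a longer iteration than any computable AF does. For $\alpha\ge\omega^2$, one fixed number of players suffices both in (2) and in the last assertion (Theorem \ref{thm:fixed}).

\begin{theorem}\label{main:complete}
Deciding whether a rational point belongs to the supercore of a game with rational worths is $\Pi^1_1$-complete. There is a non-empty open set of games such that, for each rational game in it, the set of rational points of the supercore is $\Pi^1_1$-complete. There is also a single superadditive game with integer worths which has this property.
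\end{theorem}

In these games, the distance from a rational point to the supercore cannot be approximated to a requested precision, even with a hyperarithmetical oracle (Corollary \ref{cor:approx}).

Our third result describes the shapes that supercores can contain. Say that a compact set $K\subseteq\RR^d$ \emph{occurs} in a supercore if some injective affine map sends $K$ onto a relatively clopen subset of that supercore. It occurs \emph{rationally} if the map can be taken to have rational coefficients. The \emph{hit set} of $K$ is the set of rational open balls which meet $K$.

\begin{theorem}\label{main:shapes}
For each $d$ there is an $n$ such that every compact $K\subseteq\RR^d$ occurs in the supercore of an $n$-player game with real worths. A compact set occurs rationally in the supercore of a game with rational worths if and only if its hit set is $\Pi^1_1$. In that case it occurs in the supercore of every game in some non-empty open set.
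\end{theorem}

For example, there is a game whose supercore has an ellipse as an isolated component, and continues to have one under every sufficiently small change of the worths.

The closest predecessor of Theorem \ref{main:shapes} is Shapley's theorem that a von Neumann--Morgenstern solution can contain an arbitrary closed component \cite{Shapley59}. There the closed set is inserted by choosing one of the many solutions of a fixed game. The supercore offers no such choice, so the game has to determine the set. Shapley also gave a game whose solutions are forced to have infinitely many parts \cite{Shapley68}. The computational study of cooperative solution concepts, for which we refer to Deng and Papadimitriou \cite{DP}, has mostly concerned decidable problems. In particular, Grabisch and Sudh\"olter \cite{GS} give a finite test for whether the core is itself a solution, in which case it equals the supercore. We are not aware of an earlier undecidability result for the supercore.

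Our main tool is a realization theorem (Theorem \ref{thm:realization}). It takes an AF defined on finitely many rational polytopes by strict rational linear inequalities, and produces an open set of games in which the first two steps of the iteration leave only a version of that AF, together with isolated arguments. The construction starts from the device, used by Lucas \cite{Lucas}, of arranging the players in pairs with a fixed joint worth. It uses many players, and we have not tried to minimize their number. The games in the resulting open sets are not superadditive, although each has the same AF as its superadditive cover.

Section \ref{sec:background} collects definitions and the results that we quote. Section \ref{sec:realization} proves the realization theorem. In Section \ref{sec:lower} we simulate computable AFs on polytopes, which gives the lower bounds. Section \ref{sec:upper} proves the upper bounds by a compactness argument, and shows that $\CK+1$ is attained. Section \ref{sec:real} treats real worths and a fixed number of players, and Section \ref{sec:shapes} proves Theorem \ref{main:shapes}. Three technical proofs are given in the appendices.

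\section{Background}\label{sec:background}

Norms, distances and balls in $\RR^k$ refer to the maximum norm. We write $B(c,\rho)$ for the open ball with center $c$ and radius $\rho$; it is empty when $\rho=0$.

\subsection{Argumentation theory background}

An AF $\F$ is a set of arguments with a binary attack relation $\att$. For a set $X$ of arguments, $X^+$ is the set of arguments attacked by some member of $X$. We say that $X$ \emph{defends} an argument if all attackers of that argument lie in $X^+$, and we write $f(X)$ for the set of arguments defended by $X$.

\begin{definition}
Put $\G_0=\emptyset$ and $\G_{\alpha+1}=f(\G_\alpha)$, and take unions at limit ordinals. The union $\G$ of this increasing sequence is the \emph{grounded extension}, and its members are \emph{accepted}. The least $\alpha$ with $\G_\alpha=\G$ is the \emph{grounding ordinal}. We write $\G_\alpha(\F)$ and $\G(\F)$ when the AF needs to be named.
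\end{definition}

The grounded extension is the least fixed point of $f$, and $\G\cap\G^+=\emptyset$ \cite{Dung}. An AF on $\{a_n:n\in\nat\}$ is \emph{computable} if the relation $a_n\att a_m$ is computable.

\begin{theorem}[Andrews and San Mauro {\cite[Theorems 21, 22 and 37]{AS}}]\label{thm:AS}
Every ordinal $\le\CK$ is the grounding ordinal of a computable AF. Every countable ordinal is the grounding ordinal of a countable AF.
\end{theorem}

We also use their AF $\F_T$ associated with a non-empty tree $T\subseteq\nat^{<\nat}$. It has arguments $a_\sigma,b_\sigma$ for $\sigma\in T$. Each $a_\sigma$ attacks $b_\sigma$, and $b_\tau$ attacks $a_\sigma$ whenever $\tau$ is a child of $\sigma$. By \cite[Theorem 19]{AS}, the argument $b_\sigma$ at the root belongs to $\G^+$ if and only if $T$ has no infinite path.

\subsection{Game theory background}

A \emph{game} consists of a finite set $N$ of players and a function $v:2^N\to\RR$ with $v(\emptyset)=0$. The number $v(S)$ is the \emph{worth} of the coalition $S$. The game is \emph{rational} if all worths are rational, and \emph{superadditive} if $v(S\cup T)\ge v(S)+v(T)$ for disjoint $S,T$. For $x\in\RR^N$ put $x(S)=\sum_{i\in S}x_i$. The set of \emph{imputations} is
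\[
I=\{x\in\RR^N : x(N)=v(N)\text{ and }x_i\ge v(\{i\})\text{ for all }i\}.
\]

\begin{definition}
For $x,y\in I$ and a non-empty coalition $S$, we say that $x$ \emph{attacks $y$ via $S$} if $x(S)\le v(S)$ and $x_i>y_i$ for all $i\in S$. The AF of the game has the imputations as its arguments, with $x\att y$ if $x$ attacks $y$ via some coalition. Its grounded extension is the \emph{supercore}, and its grounding ordinal is the \emph{grounding ordinal of the game}.
\end{definition}

An imputation $x$ \emph{satisfies} $S$ if $x(S)\ge v(S)$, and \emph{violates} $S$ otherwise. The coalition is \emph{tight} at $x$ if $x(S)=v(S)$. An imputation can be attacked only via a coalition that it violates. The \emph{core} is the set of imputations which satisfy every coalition.

Multiplying $v$ by a positive number rescales the AF, and adding a game of the form $S\mapsto c(S)$, with $c\in\RR^N$, translates it. We will also use two standard facts.

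\begin{observation}\label{obs:cover}
Suppose that $v$ has a non-empty core. Then $\G_1$ is the core. Moreover, $v$ has the same AF as its \emph{superadditive cover} $\bar v$, where $\bar v(S)$ is the largest total worth of a partition of $S$. Consequently, if $v$ is also rational, then its AF is, up to scaling by an integer, the AF of a superadditive game with integer worths.
\end{observation}

\begin{proof}
A point of the core shows that no partition of $N$ has total worth above $v(N)$. So if $y$ violates $S$, we can raise all payoffs in $S$ until their sum is $v(S)$, and complete them to an imputation. This imputation attacks $y$, which proves the first claim. The same bound shows that $v$ and $\bar v$ have the same imputations. Finally, $v\le\bar v$, and $x(S)\le\bar v(S)$ implies $x(T)\le v(T)$ for some block $T$ of an optimal partition of $S$. Hence the attacks are the same.
\end{proof}

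\subsection{Computability background}

We refer to \cite{SacksBook} for $\Pi^1_1$ and hyperarithmetical sets. We fix a $\Pi^1_1$-complete set $\KO\subseteq\nat$; it is not hyperarithmetical. The $\Pi^1_1$ relations are closed under conjunction, disjunction and quantification over numbers. By Kleene's normal form theorem, for each $\Pi^1_1$ set there is a computable sequence of non-empty trees $T_k$ such that $k$ is in the set exactly when $T_k$ has no infinite path. For an oracle $z$, let $\omega_1^z$ be the least ordinal which is not $z$-computable; it is countable. A game is regarded as an oracle through the binary expansions of its worths.

\begin{theorem}[Spector \cite{Spector}]\label{thm:Spector}
Let $\Gamma$ be a monotone operator on subsets of $\nat$ such that the relation $k\in\Gamma(Z)$ is arithmetical relative to $z$. Then the iteration of $\Gamma$ from $\emptyset$ reaches its least fixed point by stage $\omega_1^z$. This fixed point is $\Pi^1_1$ relative to $z$, uniformly in the definition of $\Gamma$.
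\end{theorem}

If $\Gamma$ is arithmetical without an oracle, then each stage of the iteration indexed by a computable ordinal is hyperarithmetical, by effective transfinite recursion.

\begin{theorem}[Sacks \cite{Sacks69}]\label{thm:Sacks}
For almost every $z$, we have $\omega_1^z=\CK$.
\end{theorem}

\section{Games that realize polyhedral AFs}\label{sec:realization}

We first introduce a class of AFs which is easier to work with than the AFs of games.

\begin{definition}
A \emph{polyhedral AF} is given by finitely many \emph{pieces} and a finite non-empty set of \emph{rules}. Each piece is a non-empty rational polytope, and the set of arguments is the disjoint union of the pieces. A rule consists of a \emph{source} piece $X$, a different \emph{target} piece $Y$, and a finite system of strict affine inequalities in $(x,y)$ with rational coefficients. We have $x\att y$ if, for some rule, $x$ is in the source, $y$ is in the target, and the inequalities hold.

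If the inequalities contain one further variable $\theta$, then fixing its value gives a \emph{polyhedral family} of AFs $(\A_\theta)_{\theta\in[0,1]}$, all with the same pieces.
\end{definition}

\begin{definition}\label{def:realizes}
Let $\A$ be a polyhedral AF or a member of a polyhedral family. Let $v$ be a game with non-empty core, and put $R=I\smallsetminus\G_2^+$. We say that $v$ \emph{realizes} $\A$ if there are disjoint polytopes $W_X\subseteq R$, one for each piece $X$, and affine surjections $\pi:W_X\to X$, such that the following hold for $W=\bigcup_XW_X$.
\begin{enumerate}
\item[(R1)] For $x,y\in W$, we have $x\att y$ if and only if $\pi(x)\att\pi(y)$ in $\A$.
\item[(R2)] If $x,y\in R$ and $x\att y$, then $x,y\in W$.
\item[(R3)] $W$ is disjoint from $\G_2$ and relatively open in $R$.
\item[(R4)] If $X$ is a simplex and is the source of no rule, then $\pi$ is injective on $W_X$.
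\end{enumerate}
When $v$ is rational, we also require the polytopes $W_X$ and the maps $\pi$ to be rational.
\end{definition}

\begin{lemma}\label{lem:transfer}
Suppose that $v$ realizes $\A$. For each piece $X$, the set $\G\cap W_X$ equals $\pi^{-1}(\G(\A)\cap X)$ and is relatively clopen in $\G$. If $\A$ has grounding ordinal $\alpha\ge1$, then $v$ has grounding ordinal $2+\alpha$.
\end{lemma}

\begin{proof}
Since $\G\cap\G^+=\emptyset$, every stage is contained in $R$. Let $\G_2\subseteq D\subseteq R$. Then $D$ attacks everything outside $R$. By (R2), it defends every point of $R\smallsetminus W$. By (R1), (R2) and the surjectivity of $\pi$, it defends $y\in W$ exactly when $\pi(D\cap W)$ defends $\pi(y)$ in $\A$. Starting from $\G_2\cap W=\emptyset$, induction gives
\[
\G_{2+\beta}=(R\smallsetminus W)\cup\pi^{-1}(\G_\beta(\A))\qquad\text{for all }\beta\ge1.
\]
If $\alpha\ge1$, then $\G_1(\A)\neq\emptyset$ and so $\G_3\ne\G_2$. The description of $\G\cap W_X$ and the value of the ordinal follow. Finally, the finitely many sets $W_X$ are disjoint and compact, so each is clopen in $R$ by (R3).
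\end{proof}

\begin{theorem}\label{thm:realization}
\begin{enumerate}
\item[(a)] Every polyhedral AF is realized by all games in some non-empty open set.
\item[(b)] For every polyhedral family $(\A_\theta)$ there are games $v_\theta$, all with the same players, such that $v_\theta$ realizes $\A_\theta$ and is rational whenever $\theta$ is.
\end{enumerate}
\end{theorem}

The proof occupies the remainder of this section. Fix a polyhedral AF $\A$. We first express $\A$ by constraints on sums of coordinates, and then build a game whose first two steps enforce these constraints.

\subsection{Expressing the AF by sums of coordinates}\label{sec:encoding}

Let $V$ be the disjoint union of the vertex sets of the pieces, and let
\[
\Delta=\Big\{\lambda\in\RR^V:\lambda\ge0,\ \sum_{w\in V}\lambda_w=1\Big\}.
\]
For a piece $X$, let $\Delta_X$ be the face of $\Delta$ corresponding to the vertices of $X$, and put $\Delta^*=\bigcup_X\Delta_X$. For $\lambda\in\Delta_X$, write $\bar\lambda=\sum_w\lambda_ww\in X$. This defines an affine surjection $\Delta_X\to X$, which is bijective when $X$ is a simplex.

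\begin{lemma}\label{lem:forms}
For each rule $r$ there is a non-empty finite list of linear forms on $\RR^V$, with integer coefficients, with the following property. For $\lambda,\mu\in\Delta^*$, the rule $r$ makes $\bar\lambda$ attack $\bar\mu$ if and only if $g(\lambda)>g(\mu)$ for every $g$ in the list.
\end{lemma}

\begin{proof}
Let $r$ have source $X$ and target $Y$. On $\Delta_X\times\Delta_Y$ its inequalities can be written as $\phi_i(\lambda)>\psi_i(\mu)$ for $1\le i\le k$, where $\phi_i$ and $\psi_i$ are integer linear forms in the coordinates belonging to $X$ and to $Y$, respectively. Let $\chi_X$ and $\chi_Y$ be the sums of these two sets of coordinates. Take the forms
\[
g_i=\phi_i+\psi_i\quad(1\le i\le k),\qquad g_0=M\chi_X-\sum_{i=1}^kg_i,\qquad g_{k+1}=-\chi_Y,
\]
where the positive integer $M$ is so large that $g_0(\lambda)>g_0(\mu)$ throughout $\Delta_X\times\Delta_Y$. If the rule applies, every form is larger at $\lambda$ than at $\mu$. Conversely, suppose that every form is larger at $\lambda$. Adding $g_0,\dots,g_k$ gives $\chi_X(\lambda)>\chi_X(\mu)$, so $\lambda\in\Delta_X$. The form $g_{k+1}$ gives $\mu\in\Delta_Y$. The forms $g_1,\dots,g_k$ now give the inequalities of the rule.
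\end{proof}

We compute these forms by a circuit. Fix $w_0\in V$. The circuit has a finite ordered set $J$ of \emph{nodes}, and each node $j$ has an integer linear form $L_j$ in the variables $\lambda_w$, $w\ne w_0$. There is one initial node for each of these variables. Each later node has one or two earlier nodes as \emph{inputs}, and its form is minus the sum of their forms. The set consisting of a non-initial node and its inputs is a \emph{gate}. A \emph{leaf} is a non-initial node which is never used as an input. A node $j$ \emph{carries} a form $g$ if $L_j-g$ is constant on $\Delta$.

Two successive nodes with one input each produce a copy of a node. Before introducing a node with two inputs, we always replace one input by a fresh copy. Then the two inputs never form a gate, and therefore no gate contains another. Every integer linear form can be carried by a node of such a circuit, and each further leaf carrying the same form costs two gates.

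For an integer $m$ to be chosen shortly, build a circuit with the following pairwise disjoint sets of leaves:
\begin{itemize}
\item for each $w\in V$, a set $S_w$ of two leaves carrying $\lambda_w$;
\item for each rule $r$, a set $T_r$ with one leaf for each form in the list of Lemma \ref{lem:forms}, and $16m$ \emph{extra} leaves which all carry the first form in that list.
\end{itemize}
Let $\Sm$ consist of the gates and the sets $S_w$. Each member of $\Sm$ has two or three elements. A gate contains at most one leaf, so no member of $\Sm$ contains another, and no set of leaves contains a gate.

The next lemma says that the resulting system of constraints describes a copy of $\Delta$, and that perturbing its right-hand sides only translates and rescales this copy. Its proof is in Appendix \ref{app:realization}. Put $\eps=1/(100|J|)$.

\begin{lemma}\label{lem:simplex}
There are a rational vector $b^0\in(0,1/10)^{\Sm}$ and a neighborhood $\mathcal U\subseteq(0,1/10)^{\Sm}$ of $b^0$ with the following property. For every $b\in\mathcal U$, there is an affine bijection $h$ from $\Delta$ onto
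\[
\{y\in\RR^J: y(S)=b_S\text{ for all gates }S,\text{ and } y(S_w)\ge b_{S_w}\text{ for all }w\in V\}
\]
such that, for some $\sigma>0$ and some constants $c_j$,
\[
h_j(\lambda)=\sigma L_j(\lambda)+c_j,\qquad h(\lambda)(S_w)-b_{S_w}=2\sigma\lambda_w,\qquad 2\eps<h_j(\lambda)<3\eps .
\]
If $b$ is rational, so is $h$.
\end{lemma}

Let $J_0=J\cup\{0\}$, where $0$ is a new element. Let $\EE$ consist of the following subsets of $J_0$: the set $\{0\}$, the gates, and the sets $S_w\cup S_{\tilde w}$ where $w,\tilde w$ are vertices of different pieces. These sets have at most four elements. Since $|\EE|$ grows linearly with $m$, we can fix $m$ with $\binom m2\ge|\EE|$.

For each rule $r$, split its extra leaves into $m$ blocks of size $16$, and assign distinct pairs of blocks to the members of $\EE$. Let $H(r,E)$ be the union of the two blocks assigned to $E$, with the elements of $E$ removed. A \emph{test} is a pair $(E,H)$ with $E\in\EE$ and $H=H(r,E)$ for some rule $r$. For distinct tests $(E,H)$ and $(\tilde E,\tilde H)$, one of the blocks used for $\tilde H$ is not used for $H$. Hence
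\begin{equation}\label{eq:design}
|H|\ge28\qquad\text{and}\qquad|\tilde H\smallsetminus(E\cup H)|\ge8 .
\end{equation}

\subsection{The game}

There are two players $j,j'$ for each $j\in J_0$, and one further player $p$. For $E\subseteq J_0$ write $E'=\{j':j\in E\}$. The game $v^0$ has the following worths.
\[
\begin{array}{lll}
\text{name}&\text{coalition}&\text{worth}\\\hline
\text{grand coalition}&N&10|J_0|+1\\
\text{singletons}&\{i\}&0\\
\text{\emph{pairs}}&\{j,j'\},\ j\in J_0&10\\
\text{\emph{small coalitions}}&S\in\Sm&b^0_S\\
&\{0,j\},\ j\in J&\eps\\
\text{\emph{guards}}&\{p\}\cup H,\ (E,H)\text{ a test}&4\\
\text{\emph{probes}}&E'\cup H,\ (E,H)\text{ a test}&10|E|+2\\
\text{\emph{rule coalitions}}&T_r&1\\
&\text{any other non-empty coalition}&-1
\end{array}
\]
No small coalition contains another, and none is contained in a set $T_r$.

Informally, the rule coalitions carry the attacks of $\A$. Pairs and small coalitions impose lower bounds on sums of payoffs. Whenever a rule coalition can afford its payoffs, the guards force all pairs to be tight. The probes then force the gates to be tight and confine the imputation to a single face $\Delta_X$. The attackers which do this enforcing must themselves be accepted. This is the purpose of \eqref{eq:design}: an imputation can be tight for one test while comfortably satisfying all the others.

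We analyze all nearby games at once. Until the end of Section \ref{sec:twosteps}, let $v$ be any game on $N$ such that
\begin{itemize}
\item singletons have worth $0$;
\item the vector $b=(v(S))_{S\in\Sm}$ lies in $\mathcal U$;
\item $0<v(\{0,j\})<1/10$ for all $j\in J$;
\item every other worth differs from its value in $v^0$ by less than $1/(100(|J_0|+1))$.
\end{itemize}
Only the five kinds of coalitions named in italics can be violated by an imputation. Put
\[
u_j=v(\{j,j'\}),\qquad\delta=v(N)-\sum_{j\in J_0}u_j .
\]
Then $|u_j-10|<0.01$ and $|\delta-1|<0.01$. Let $P$ be the set of imputations which satisfy all pairs and all small coalitions. Every $x\in P$ has $x_p\le\delta$, with equality exactly when all pairs are tight. Put
\[
Q=\{x\in P:x_p=\delta\},\qquad R_1=I\smallsetminus\G_1^+,\qquad R=I\smallsetminus\G_2^+ .
\]
With $h$ as in Lemma \ref{lem:simplex}, define
\[
W_X=\{y\in Q: y_0=0\text{ and }(y_j)_{j\in J}=h(\lambda)\text{ for some }\lambda\in\Delta_X\},\qquad W=\bigcup_XW_X .
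\]
For such a $y$, let $\pi(y)=\bar\lambda$. Every $y\in W$ has $y(J_0)<3\eps|J|<1/10$.

\subsection{The first two steps of the iteration}\label{sec:twosteps}

Call $j\in J_0$ \emph{rich} at an imputation $x$ if $x_j\ge u_j$. A small coalition with a rich member is satisfied. Guards, probes and rule coalitions have worth below $43$, so they are satisfied if they have eight rich members. Each $T_r$ contains the sets $H$ of at least two tests. Thus \eqref{eq:design} gives the following.

\begin{observation}\label{obs:rich}
Let $(E,H)$ be a test, and suppose that all members of $J_0\smallsetminus(E\cup H)$ are rich at $x$. Then $x$ satisfies all guards, probes and rule coalitions, except possibly $\{p\}\cup H$ and $E'\cup H$.
\end{observation}

Giving $u_j$ to each $j\in J_0$ and $\delta$ to $p$ yields a point of the core. By Observation \ref{obs:cover}, the core is $\G_1$.

\begin{lemma}\label{lem:core}
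The core attacks every imputation outside $P$, and every imputation in $P\smallsetminus Q$ which violates a guard.
\end{lemma}

\begin{proof}
Suppose that $y$ violates a pair or small coalition $S$. Choose $x_i>y_i$ for $i\in S$ with $x(S)=v(S)$. If $S$ is small, put $x_{j'}=u_j-x_j$ for $j\in S$. On each pair disjoint from $S$ put $x_j=u_j$ and $x_{j'}=0$, and put $x_p=\delta$. This is an imputation which attacks $y$, and at which $S$ and all pairs are tight. Every other small coalition has a member outside $S$, and that member is rich. Every guard, probe and rule coalition has at least $25$ rich members. So $x$ is in the core.

Now suppose that $y\in P\smallsetminus Q$ violates the guard of the test $(E,H)$. Choose $x_p\in(y_p,\delta)$ and $x_j>y_j$ for $j\in H$ so that this guard is tight. Put $x_j=1/10$ for $j\in E$, and $x_j=u_j$ for the remaining $j\in J_0$. Put $x_{j'}=u_j-x_j$ for every $j\in J_0$; these payoffs are non-negative because $x(H)<4.01$. Finally, add $\delta-x_p$ to the payoff of $0'$.

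The result is an imputation which attacks $y$ and satisfies all pairs. Each small coalition has a member outside $H$, who receives at least $1/10$, so it is satisfied. The probe of our test is satisfied because
\[
x(E')+x(H)\ge 9.89\,|E|+(3.99-1.01)\ge10|E|+2.54 .
\]
By Observation \ref{obs:rich}, $x$ is in the core.
\end{proof}

It follows that $R\subseteq R_1\subseteq P$. A point $x\in P$ with $x(H)<2.9$ violates the guard $\{p\}\cup H$. Therefore, for every test $(E,H)$,
\begin{equation}\label{eq:poor}
\text{if }x\in R_1\text{ and }x(H)<2.9,\text{ then }x\in Q\text{ and }x\notin\G_1 .
\end{equation}

\begin{lemma}\label{lem:probe}
If $x\in R_1\cup Q$ attacks $y$ via a probe, then $y\in\G_2^+$.
\end{lemma}

\begin{proof}
Let the probe be $E'\cup H$. We modify $x$ by transfers inside pairs. For $j\in J_0\smallsetminus(E\cup H)$, transfer the whole payoff of $j'$ to $j$. For $j\in H$, transfer from $j'$ to $j$ until the probe is tight. This is possible, since transferring everything would give $H$ more than $28\cdot9$. Call the result $x^*$.

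The totals of the pairs are unchanged and no payoff in $J_0$ has decreased, so $x^*\in P$. Also $x^*$ attacks $y$. By Observation \ref{obs:rich}, the only coalition that $x^*$ can violate is $\{p\}\cup H$. If it satisfies this guard, then $x^*\in\G_1$. Otherwise $x$ violates the guard too. Then $x\in Q$, either by hypothesis or by Lemma \ref{lem:core}, and so $x^*_p=\delta$. Any attacker of $x^*$ must attack via the guard, and hence gives $p$ more than $\delta$. It is therefore outside $P$, and in $\G_1^+$. In both cases $x^*\in\G_2$.
\end{proof}

\begin{lemma}\label{lem:survivors}
If $y\in R$ and $y(T_r)\le v(T_r)$ for some rule $r$, then $y\in W$.
\end{lemma}

\begin{proof}
Let $E\in\EE$ and $H=H(r,E)$. Since $H\subseteq T_r$, we have $y(H)<1.01$, and so $y\in Q$ by \eqref{eq:poor}. Hence
\[
y(E'\cup H)<10.01\,|E|+1.01<v(E'\cup H).
\]
We claim that either $y_j=0$ for some $j\in E$, or some small coalition contained in $E$ is tight at $y$.

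Suppose not. For a small $\tau>0$, put
\[
x_j=\begin{cases}y_j-\tau&\text{if }j\in E,\\ y_j+2\tau&\text{if }j\in H,\\ u_j&\text{if }j\in J_0\smallsetminus(E\cup H),\end{cases}
\qquad x_{j'}=u_j-x_j,\qquad x_p=\delta .
\]
If $\tau$ is small enough, then $x$ is an imputation, it attacks $y$ via $E'\cup H$, and it satisfies the small coalitions contained in $E$. Any other small coalition $S$ either has a rich member, or lies in $E\cup H$ with at least one member in $H$ and at most two in $E$. In the latter case $x(S)\ge y(S)\ge v(S)$. Thus $x\in Q$, and Lemma \ref{lem:probe} gives $y\in\G_2^+$. This contradiction proves the claim.

For $E=\{0\}$, the claim gives $y_0=0$. Hence $y_j\ge v(\{0,j\})>0$ for all $j\in J$. For a gate $E$, the claim now says that $E$ is tight. By Lemma \ref{lem:simplex}, $(y_j)_{j\in J}=h(\lambda)$ for some $\lambda\in\Delta$. For $E=S_w\cup S_{\tilde w}$, the claim says that $S_w$ or $S_{\tilde w}$ is tight, that is, $\lambda_w\lambda_{\tilde w}=0$. As this holds for all vertices $w,\tilde w$ of different pieces, $\lambda\in\Delta^*$.
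\end{proof}

We must also check that the enforcement does no harm to $W$ itself.

\begin{lemma}\label{lem:W}
$W\cap\G_2=\emptyset$ and $W\subseteq R$.
\end{lemma}

\begin{proof}
We first prove the following statement.
\begin{quote}
$(*)$\quad Suppose that $y\in Q$, that $y(J_0)<1/10$, and that $x\in R_1$ attacks $y$ via $S$. Then $S$ is a probe or a rule coalition, $x\in Q$, and $x\notin\G_1$.
\end{quote}
The coalition $S$ is not a pair or a small coalition, since $y\in P$. It is not a guard, since $x_p\le\delta=y_p$. If $S=T_r$, then $x(H(r,E))<1.01$ for any $E\in\EE$. If $S=E'\cup H$, then $x(E')>y(E')>10|E|-0.14$, so $x(H)<2.15$. In either case \eqref{eq:poor} applies, and $(*)$ follows.

Let $y\in W$. Fix a rule $r$, and obtain $z$ from $y$ by transferring a small positive amount from $j'$ to $j$ for each $j\in T_r$. Then $z\in Q$, $z(J_0)<1/10$, and $z$ attacks $y$ via $T_r$. Since $\G_1\subseteq R_1$, statement $(*)$ shows that $z\notin\G_1^+$. Hence $y\notin\G_2$.

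Finally, suppose that some $x\in\G_2$ attacks $y\in W$. Note that $x\in R$, so $(*)$ applies. If the attack is via a rule coalition, then $x\in W$ by Lemma \ref{lem:survivors}, contrary to the preceding paragraph. If it is via a probe $E'\cup H$, then $x_j<y_j$ for all $j\in E$, because $x,y\in Q$. For $E=\{0\}$ this is impossible, as $y_0=0$. Every other $E\in\EE$ contains a small coalition which is tight at $y$. Then $x$ violates that coalition, contrary to $x\in P$.
\end{proof}

\subsection{Concluding the realization theorem}

\begin{proof}[Proof of Theorem \ref{thm:realization}]
Let $v$ be one of the games just analyzed, and suppose that $x\in R$ attacks $y\in R$ via $S$. As $y\in P$, the coalition $S$ is not a pair or a small coalition. If it were a guard, then $y_p<x_p\le\delta$, and Lemma \ref{lem:core} would give $y\in\G_1^+$. It is not a probe, by Lemma \ref{lem:probe}. So $S=T_r$ for some rule $r$, and $y(T_r)<x(T_r)\le v(T_r)$. Lemma \ref{lem:survivors} gives $x,y\in W$, which is (R2).

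By Lemma \ref{lem:W}, $W\subseteq R$, so all attacks within $W$ are via rule coalitions. Every $x\in W$ has $x(T_r)<v(T_r)$. By Lemma \ref{lem:simplex}, the payoff of a leaf is a positive multiple of the form it carries, plus a constant. So Lemma \ref{lem:forms} gives (R1). For any rule $r$ we have $W=\{y\in R:y(T_r)<v(T_r)\}$, and together with Lemma \ref{lem:W} this gives (R3). A point of $W$ is determined by its $\lambda$, so the polytopes $W_X$ are disjoint and (R4) holds. All these objects are rational if $v$ is.

It remains to determine the image of $\pi$. A point $\lambda\in\Delta^*$ comes from a point of $W$ exactly when
\begin{equation}\label{eq:floor}
h_j(\lambda)\ge v(\{0,j\})\qquad\text{for all }j\in J .
\end{equation}

For (a), take any game sufficiently close to $v^0$ and translate it so that singletons have worth $0$. The result meets our assumptions on $v$, and has $v(\{0,j\})<2\eps$ for all $j$. Then \eqref{eq:floor} always holds, so each map $\pi:W_X\to X$ is surjective. Translating back preserves Definition \ref{def:realizes}.

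For (b), turn the family into one polyhedral AF as follows. Replace each piece $X$ which is the source of a rule by $X\times[0,1]$, and in each rule replace $\theta$ by the new coordinate $t$ of the attacker. Let $\ell_+$ and $\ell_-$ be the integer linear forms on $\RR^V$ which equal $t$ and $-t$ on the faces of the enlarged pieces, and which equal $1$ and $0$, respectively, on the faces of the other pieces. Carry out the construction with two more leaves $j_+,j_-$ carrying these forms.

Let $v_\theta$ agree with $v^0$, except that $v_\theta(\{0,j_\pm\})$ is the value of $h_{j_\pm}$ at the points of $\Delta$ where $\ell_\pm=\pm\theta$. These two worths lie in $(2\eps,3\eps)$, so our analysis applies, and they are rational if $\theta$ is. Condition \eqref{eq:floor} now says that $\ell_+\ge\theta$ and $\ell_-\ge-\theta$. It restricts each enlarged piece to $X\times\{\theta\}$ and leaves the other pieces whole. Thus $v_\theta$ realizes $\A_\theta$.
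\end{proof}

\section{Games with large grounding ordinals and $\Pi^1_1$-hardness}\label{sec:lower}

By Theorem \ref{thm:realization}, we may now work with polyhedral AFs. We start with an example which covers the ordinals below $\omega^2$.

\begin{example}\label{ex:small}
A \emph{block} has two pieces $X,Y$, both copies of $[0,1]$. For $x\in X$ and $y\in Y$, let $x\att y$ if $0<y<x$, and let $y\att x$ if $0<y<2x$. Both copies of $0$ are isolated. By induction, for $1\le n<\omega$,
\[
\G_n\cap Y=\{0\}\cup[2^{1-n},1]\qquad\text{and}\qquad\G_n^+\cap X=(2^{-n},1].
\]
So a block has grounding ordinal $\omega$.

Take $k$ blocks $(X_i,Y_i)$, and let every positive point of $X_i$ attack every positive point of $Y_{i+1}$. Then $\omega\cdot i$ is the first stage which attacks all positive points of $X_i$, and block $i+1$ runs as above from that stage on. Add a path $z_1\att\cdots\att z_{2n}$ of one-point pieces. If $k,n>0$, let every positive point of $X_k$ attack $z_1$. Then $z_{2i-1}$ is first accepted at stage $\omega\cdot k+i$. For $(k,n)\ne(0,0)$, this is a polyhedral AF with grounding ordinal $\omega\cdot k+n$.
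\end{example}

To go further, we place a computable AF on a countable subset of a cube, and use the first $\omega$ steps to dispose of the unwanted points. A subset of $[0,1]^k$ is \emph{effectively open} if it is the intersection of the cube with the union of a computably enumerable family of rational open balls.

\begin{lemma}\label{lem:eliminator}
Let $X$ be a piece equal to $[0,1]^k$, and let $U\subseteq X$ be effectively open. One can add finitely many pieces, with union $M$, and finitely many rules with sources in $M$ and targets in $M\cup X$, so that the following hold as long as no other rule has its target in $M$.
\begin{enumerate}
\item[(a)] Each point of $U$ is attacked by a member of $\G_\omega\cap M$.
\item[(b)] No point of $X\smallsetminus U$ is attacked by a member of $\G\cap M$.
\item[(c)] $\G\cap M\subseteq\G_{\omega+1}$.
\end{enumerate}
\end{lemma}

We call these pieces and rules an \emph{eliminator} for $U$. The proof, in Appendix \ref{app:lower}, uses the familiar simulation of computations by piecewise affine maps \cite{Moore,KCG}.

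Fix $d\ge1$, and let $\Omega=\{y\in\RR^d:y\ge0,\ \sum_iy_i\le1\}$. A \emph{labelled AF} is an AF on $\{a_n:n\in\nat\}$ in which each argument has a \emph{label} $B(c,\rho)$, with rational $c\in[0,1]^d$ and rational $\rho\in[0,1]$. It is computable if its attack relation and its labels are.

\begin{theorem}\label{thm:simulation}
For every computable labelled AF $\F$ there is a polyhedral AF $\A$, having $\Omega$ as a piece which is the source of no rule, with the following properties.
\begin{enumerate}
\item[(a)] A point $y\in\Omega$ is accepted in $\A$ if and only if every argument of $\F$ whose label contains $y$ belongs to $\G(\F)^+$.
\item[(b)] If all labels are empty and $\F$ has grounding ordinal $\alpha\ge\omega^2$, then $\A$ has grounding ordinal $\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first unfold $\F$. The new arguments are the non-empty finite sequences of arguments in which each entry after the first attacks its predecessor. A sequence of length at least two attacks the sequence obtained by deleting its last entry. By induction on $\beta$, a sequence is in $\G_\beta$, or in $\G_\beta^+$, exactly when its last entry is. Give the sequences of length one their original labels, and give all others empty labels. This changes neither the grounding ordinal nor the condition in (a). So we may assume that each argument attacks at most one argument, and that we can compute whether it does and which one.

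Let $a_n$ have label $B(c_n,\rho_n)$. Put $t_n=2^{-m}$ if $a_n\att a_m$, and $t_n=0$ if $a_n$ attacks nothing. In the cube $C=[0,1]^{d+3}$, define
\[
e(a_n)=(2^{-n},t_n,c_n,\rho_n),\qquad\Lambda=\{x\in C:x_1=0\}\cup\{e(a_n):n\in\nat\}.
\]
The set $\Lambda$ is closed. The function $\dist(\cdot,\Lambda)$ is computable, since omitting the points $e(a_n)$ with $n>k$ changes it by at most $2^{-k}$.

The pieces of $\A$ are $\Omega$, two copies $C^{\rm in},C^{\rm out}$ of $C$, a piece $Y=C\times[0,1]$, and two one-point pieces $o,o'$. The rules are as follows.
\begin{enumerate}
\item From $C^{\rm in}$ to $C^{\rm out}$, and also from $C^{\rm out}$ to $C^{\rm in}$, let $x\att y$ if $x_1>0$, $x_2<2y_1$ and $y_1<2x_2$.
\item Let $(c,\rho)\in Y$ attack $x\in C^{\rm in}$ if $x\in B(c,\rho)$.
\item Let $(x_1,x_2,c,\rho)\in C^{\rm out}$ attack $y\in\Omega$ if $x_1>0$ and $y\in B(c,\rho)$.
\item Let $o$ and $o'$ attack each other, and let $o$ attack all of $C^{\rm out}$ and $Y$.
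\end{enumerate}
Finally, add eliminators for the effectively open sets
\[
\{x\in C^{\rm out}:\dist(x,\Lambda)>0\}\qquad\text{and}\qquad\{(c,\rho)\in Y:\dist(c,\Lambda)<\rho\}.
\]
Write $a^{\rm in}$ and $a^{\rm out}$ for the two copies of $e(a)$. Two powers of $2$ whose ratio lies strictly between $1/2$ and $2$ are equal. Hence, for $x,y\in\Lambda$, the inequalities in the first item hold exactly when $x=e(a)$ and $y=e(b)$ for some attack $a\att b$ of $\F$.

The argument $o$ is in neither $\G(\A)$ nor $\G(\A)^+$, and the same holds for $o'$. So no point of $C^{\rm out}$ or $Y$ is accepted. A point of $C^{\rm in}$ outside $\Lambda$ is attacked by some $(c,\rho)\in Y$ whose ball misses $\Lambda$. By Lemma \ref{lem:eliminator}(b), this attacker is not in $\G(\A)^+$. So all accepted points of $C^{\rm in}$ lie in $\Lambda$. Using Lemma \ref{lem:eliminator} again, we obtain two facts.
\begin{enumerate}
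\item[(i)] Every accepted attacker of $b^{\rm out}$ has the form $a^{\rm in}$ with $a\att b$.
\item[(ii)] Let $y$ be a point of $\Omega$, or a point of $C^{\rm in}$ lying in $\Lambda$. Every attacker of $y$ is in $\G_\omega(\A)^+$ or has the form $b^{\rm out}$.
\end{enumerate}

We claim that, for all $\beta$,
\begin{equation}\label{eq:stages}
a^{\rm in}\in\G_\beta(\A)\ \Longrightarrow\ a\in\G_\beta(\F)\ \Longrightarrow\ a^{\rm in}\in\G_{\omega+\beta}(\A).
\end{equation}
Only the successor step of the induction needs an argument. Suppose that $a^{\rm in}\in\G_{\beta+1}(\A)$ and $b\att a$. Then $b^{\rm out}\in\G_\beta(\A)^+$, so $b\in\G_\beta(\F)^+$ by (i) and the induction hypothesis. This proves the first implication. Next suppose that $a\in\G_{\beta+1}(\F)$. By the induction hypothesis, $b^{\rm out}\in\G_{\omega+\beta}(\A)^+$ for every $b\att a$. By (ii), all other attackers of $a^{\rm in}$ lie in this set as well. This proves the second implication.

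By (i) and \eqref{eq:stages}, $b^{\rm out}\in\G(\A)^+$ if and only if $b\in\G(\F)^+$. Together with (ii), this gives (a).

For (b), suppose that all labels are empty. Every accepted argument of $\A$ which is not of the form $a^{\rm in}$ lies in an eliminator, in $\Omega$, or in the face $x_1=0$ of $C^{\rm in}$. By Lemma \ref{lem:eliminator}(c) and (ii), it belongs to $\G_{\omega+1}(\A)$. So \eqref{eq:stages} places the grounding ordinal of $\A$ between $\alpha$ and $\omega+\alpha$. These are equal when $\alpha\ge\omega^2$.
\end{proof}

\begin{corollary}\label{cor:lowerordinals}
For every $\alpha\le\CK$, there is a non-empty open set of games which all have grounding ordinal $\alpha$. If $\alpha\ge1$, these games can be taken to have non-empty cores.
\end{corollary}

\begin{proof}
By Example \ref{ex:small}, Theorem \ref{thm:AS} and Theorem \ref{thm:simulation}(b), each $\beta$ with $1\le\beta\le\CK$ is the grounding ordinal of a polyhedral AF. Theorem \ref{thm:realization}(a) and Lemma \ref{lem:transfer} give an open set of games with grounding ordinal $2+\beta$. This covers all $\alpha\ge3$. The ordinals $0,1,2$ are treated in Appendix \ref{app:lower}.
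\end{proof}

\begin{corollary}\label{cor:draw}
Let $K\subseteq\Omega$ be compact, with $\Pi^1_1$ hit set. There is a polyhedral AF $\A$ with $\G(\A)\cap\Omega=K$ such that, for every game $v$ realizing $\A$, there is an injective affine map $\iota:\RR^d\to\RR^N$ with
\[
\G\cap\iota(\Omega)=\iota(K).
\]
This set is relatively clopen in $\G$, and $\iota$ is rational if $v$ is.
\end{corollary}

\begin{proof}
For each non-empty ball $B$ which is allowed as a label, compute a tree $T_B$ which has no infinite path exactly when $B$ meets $K$. Let $\F$ be the disjoint union of the AFs $\F_{T_B}$. Give the label $B$ to the argument $b_\sigma$ at the root of $T_B$, and give all other arguments empty labels. In the AF $\A$ of Theorem \ref{thm:simulation}, a point $y\in\Omega$ is accepted exactly when every such ball containing $y$ meets $K$. As $K$ is closed, this means that $y\in K$. By (R4), the map $\pi:W_\Omega\to\Omega$ is bijective. Let $\iota$ be the affine extension of its inverse, and apply Lemma \ref{lem:transfer}.
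\end{proof}

\begin{corollary}\label{cor:hard}
There is a non-empty open set of games with non-empty cores such that, for each rational game in it, the set of rational points of the supercore is $\Pi^1_1$-hard.
\end{corollary}

\begin{proof}
Take $d=1$ and $K=\{0\}\cup\{2^{-k}:k\in\KO\}$. This compact set has a $\Pi^1_1$ hit set. Apply Corollary \ref{cor:draw} and Theorem \ref{thm:realization}(a). In each of the resulting games, $k\in\KO$ if and only if $\iota(2^{-k})\in\G$.
\end{proof}

\section{Upper bounds for games}\label{sec:upper}

Although the AF of a game is uncountable, the set attacked by any set of imputations is open. We use this to follow the iteration on a countable set of codes.

\subsection{A compactness analysis of the iteration}

Fix a game $v$. A \emph{code} is a pair $c=(S,q)$, where $S$ is a non-empty coalition and $q\in\QQ^S$. Put
\[
A_c=\{x\in I:x(S)\le v(S)\text{ and }x_i\ge q_i\text{ for }i\in S\},\qquad
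U_c=\{y\in I:y_i<q_i\text{ for }i\in S\}.
\]
Each $A_c$ is compact and each $U_c$ is open in $I$. Moreover, $x\att y$ if and only if $x\in A_c$ and $y\in U_c$ for some code $c$. For $X\subseteq I$ and a set $Z$ of codes, define
\[
\kappa(X)=\{c:X\cap A_c\neq\emptyset\},\qquad D(Z)=I\smallsetminus\bigcup_{c\in Z}U_c,\qquad\nu(Z)=\kappa(D(Z)).
\]
We say that $Z$ \emph{covers} a subset of $I$ if the sets $U_c$, $c\in Z$, cover it.

\begin{lemma}\label{lem:codes}
The operator $\nu\circ\nu$ is monotone and arithmetical relative to $v$. Its stages are the sets $Z_\alpha=\kappa(\G_\alpha)$, and
\[
\G_{\alpha+1}=D(\nu(Z_\alpha)).
\]
In particular, all successor stages, and hence the supercore, are compact.
\end{lemma}

\begin{proof}
The operator $\nu$ reverses inclusions, so $\nu\circ\nu$ is monotone. By compactness,
\begin{equation}\label{eq:cover}
c\notin\nu(Z)\iff\text{some finite subset of }Z\text{ covers }A_c .
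\end{equation}
Whether a given finite set of codes covers $A_c$ is a first-order statement of linear real arithmetic about the worths. By quantifier elimination, it is effectively equivalent to a Boolean combination of rational affine inequalities in the worths. So $\nu$ is arithmetical relative to $v$.

For every $X\subseteq I$ we have $I\smallsetminus X^+=D(\kappa(X))$. Since $f(X)=I\smallsetminus(I\smallsetminus X^+)^+$, it follows that $f(X)=D(\nu(\kappa(X)))$. This gives the formula for $\G_{\alpha+1}$, and applying $\kappa$ gives $Z_{\alpha+1}=\nu(\nu(Z_\alpha))$. Finally, $Z_0=\emptyset$, and $\kappa$ commutes with unions.
\end{proof}

\begin{theorem}\label{thm:upper}
The grounding ordinal of a game $v$ is at most $\omega_1^v+1$. If $v$ is rational, then the set of rational polytopes meeting $\G$ is $\Pi^1_1$, uniformly in $v$, and for each $\beta<\CK$ the set of rational polytopes meeting $\G_{\beta+1}$ is hyperarithmetical.
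\end{theorem}

\begin{proof}
Put $\gamma=\omega_1^v$. By Theorem \ref{thm:Spector}, $Z_\gamma=Z_{\gamma+1}$. By Lemma \ref{lem:codes}, $\G_{\gamma+1}=\G_{\gamma+2}$, which proves the first claim.

Let $v$ and a polytope $C$ be rational. By compactness, $C$ meets $\G_{\beta+1}$ if and only if every finite set of codes covering $C\cap I$ has a member outside $\nu(Z_\beta)$. By \eqref{eq:cover}, this is an arithmetical condition in which $Z_\beta$ occurs only positively. For $\beta=\CK$, the set $Z_\beta$ is $\Pi^1_1$, uniformly in $v$, so the condition is $\Pi^1_1$. For $\beta<\CK$, the set $Z_\beta$ is hyperarithmetical, and so is the condition.
\end{proof}

\subsection{Concluding the classification}

\begin{proof}[Proof of Theorem \ref{main:complete}]
The upper bound is Theorem \ref{thm:upper}, applied to one-point polytopes. Hardness is Corollary \ref{cor:hard}. Applying Observation \ref{obs:cover} to any rational game in that open set gives a superadditive game with integer worths.
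\end{proof}

\begin{corollary}\label{cor:approx}
For these games, no hyperarithmetical function takes a rational point $x$ and a rational $\eta>0$ and returns a rational number within $\eta$ of $\dist(x,\G)$.
\end{corollary}

\begin{proof}
Use the notation of Corollary \ref{cor:hard}. As $\G$ is compact and $\iota(K)$ is clopen in it, the set $\G\smallsetminus\iota(K)$ is compact. It is disjoint from $\iota([0,1])$, and so it is at a positive distance from that segment. If $k\notin\KO$, then $\dist(2^{-k},K)\ge2^{-k-1}$. Hence there is a rational $\eta_0>0$ such that $\dist(\iota(2^{-k}),\G)$ is $0$ for $k\in\KO$ and is at least $\eta_02^{-k}$ otherwise. A function as in the statement would compute $\KO$.
\end{proof}

In a rational game, the codes have stabilized by stage $\CK$. The imputations need not have, because the union taken at that stage can miss a limit point.

\begin{theorem}\label{thm:plusone}
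There is a non-empty open set of games with non-empty cores which all have grounding ordinal $\CK+1$.
\end{theorem}

\begin{proof}
Let $\xi=\sum_{k\in\KO}3^{-k-1}$ and $K=[0,\xi]$. A rational number is less than $\xi$ exactly when it is less than the sum over some finite subset of $\KO$. So the hit set of $K$ is $\Pi^1_1$. Let $\A$ be given by Corollary \ref{cor:draw}, and let $v$ be a rational game realizing $\A$.

We have $\iota(\xi)\in\G$. Suppose that $\iota(\xi)\in\G_{\beta+1}$ for some $\beta<\CK$. Then, for rational $q\in[0,1]$,
\[
q\le\xi\iff\iota([q,1])\text{ meets }\G_{\beta+1}.
\]
By Theorem \ref{thm:upper}, $\xi$ is hyperarithmetical. This is impossible, since its ternary digits compute $\KO$. Thus $\iota(\xi)\notin\G_\CK$, and by Theorem \ref{thm:upper} the grounding ordinal of $v$ is exactly $\CK+1$. By Lemma \ref{lem:transfer}, all games realizing $\A$ have this same grounding ordinal. Theorem \ref{thm:realization}(a) finishes the proof.
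\end{proof}

\begin{proof}[Proof of the equivalences in Theorem \ref{main:ordinals}]
Corollary \ref{cor:lowerordinals} and Theorem \ref{thm:plusone} show that (1) implies (3). They also show that (1) implies (2) when $\alpha\ge1$: choose a rational game in the open set and apply Observation \ref{obs:cover}. For $\alpha=0$, use the majority game of Appendix \ref{app:lower}. Clearly (3) implies (4). By Theorem \ref{thm:upper}, (2) implies (1). By Theorems \ref{thm:upper} and \ref{thm:Sacks}, (4) implies (1).
\end{proof}

\section{Conclusions beyond rational games}\label{sec:real}

A real constant can serve a piecewise affine computation as an oracle, an idea which appears in the work of Siegelmann and Sontag \cite{SS}. In our setting it can also hold the program, so that the number of players no longer depends on the AF being simulated.

\begin{lemma}\label{lem:universal}
For each $d$ there is one polyhedral family $(\A_\theta)$ with the following property. For every labelled AF $\F$, computable or not, some $\A_\theta$ has the properties listed in Theorem \ref{thm:simulation}. If $\F$ is computable, then $\theta$ can be taken to be rational.
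\end{lemma}

\begin{proof}
Suppose that the oracle program with index $e$ computes $\F$ and its labels from $Z_1\subseteq\nat$. Put
\[
Z=\{e\}\cup\{e+1+k:k\in Z_1\},\qquad\theta_Z=\sum_{k\in Z}2\cdot3^{-k-1}.
\]
If $\F$ is computable we take $Z_1=\emptyset$, and then $\theta_Z$ is rational.

In the proof of Theorem \ref{thm:simulation}, only the two eliminators depend on $\F$. The two open sets that they eliminate are enumerated from $Z$ by fixed oracle programs. The proof of Lemma \ref{lem:eliminator} in Appendix \ref{app:lower} shows that, for a fixed oracle program, one system of pieces and rules with a parameter $\theta$ is an eliminator for the set enumerated from $Z$ whenever $\theta=\theta_Z$. Use these two systems. The rest of the proof is unchanged.
\end{proof}

The next theorem completes the proof of Theorem \ref{main:ordinals}.

\begin{theorem}\label{thm:fixed}
The grounding ordinals of games with real worths are exactly the countable ordinals. Moreover, there is an $n$ such that every countable $\alpha\ge\omega^2$ is the grounding ordinal of a superadditive $n$-player game. If also $\alpha\le\CK+1$, then this game can be taken to have integer worths.
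\end{theorem}

\begin{proof}
By Theorem \ref{thm:upper}, the grounding ordinal of any game is countable. The ordinals below $\omega^2$ occur by Corollary \ref{cor:lowerordinals}.

Apply Theorem \ref{thm:realization}(b) to the family of Lemma \ref{lem:universal} with $d=1$, and let $n$ be the number of players. Let $\alpha\ge\omega^2$ be countable. By Theorem \ref{thm:AS} and Lemma \ref{lem:universal}, some $\A_\theta$ has grounding ordinal $\alpha$, with $\theta$ rational if $\alpha\le\CK$. Then $v_\theta$ has grounding ordinal $2+\alpha=\alpha$. The proof of Theorem \ref{thm:plusone} uses a computable labelled AF, so it also applies to some $v_\theta$ with rational $\theta$. Finally, apply Observation \ref{obs:cover}.
\end{proof}

\section{The compact sets that occur in supercores}\label{sec:shapes}

We now have both halves of the characterization: Corollary \ref{cor:draw} produces the compact sets with $\Pi^1_1$ hit sets, and Theorem \ref{thm:upper} shows that no others occur rationally in rational games.

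\begin{proof}[Proof of Theorem \ref{main:shapes}]
Let $K\subseteq\RR^d$ be compact. A rational translation and scaling do not affect the complexity of the hit set, so we may assume that $K\subseteq\Omega$.

Let $\F$ have one argument $b_B$ with label $B$ for each non-empty ball $B$ allowed as a label. Add one unattacked argument with empty label, which attacks $b_B$ exactly when $B$ meets $K$. By Lemma \ref{lem:universal}, $\G(\A_\theta)\cap\Omega=K$ for some $\theta$. By Theorem \ref{thm:realization}(b), (R4) and Lemma \ref{lem:transfer}, $K$ occurs in the supercore of $v_\theta$. The number of players depends only on $d$.

If the hit set of $K$ is $\Pi^1_1$, then Corollary \ref{cor:draw} and Theorem \ref{thm:realization}(a) give a non-empty open set of games in whose supercores $K$ occurs. It occurs rationally for the rational games in that set.

Conversely, let $v$ be rational, let $\iota$ be a rational injective affine map, and suppose that $\iota(K)$ is clopen in $\G$. Then $\iota(K)$ and $\G\smallsetminus\iota(K)$ are disjoint compact sets. So there are finitely many closed rational boxes $C_1,\dots,C_l$ with $\G\cap\bigcup_iC_i=\iota(K)$. A rational open ball $B$ meets $K$ if and only if, for some closed rational box $C\subseteq B$ and some $i$, the rational polytope $\iota(C)\cap C_i$ meets $\G$. By Theorem \ref{thm:upper}, this condition is $\Pi^1_1$.
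\end{proof}

We end with two questions that our construction does not answer. What is the least number of players for which a rational game can have an undecidable supercore? And can the open sets in Theorem \ref{main:ordinals} always be found inside the cone of superadditive games?

\appendix

\section{Additional details for Section \ref{sec:realization}}\label{app:realization}

\begin{proof}[Proof of Lemma \ref{lem:simplex}]
Let $b\in\RR^{\Sm}$ be arbitrary. The equation of a gate determines the value at its last node from the values at its inputs. So the solutions of the gate equations are exactly the vectors
\[
y_j=L_j(s)+k_j(b),
\]
where $s=(s_w)_{w\ne w_0}$ lists the freely chosen values at the initial nodes, and each $k_j$ is a rational linear function of $b$. For such a vector,
\[
y(S_w)-b_{S_w}=
\begin{cases}
2s_w+e_w(b)&\text{if }w\ne w_0,\\
-2\sum_{\tilde w\neq w_0}s_{\tilde w}+e_{w_0}(b)&\text{if }w=w_0,
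\end{cases}
\]
where each $e_w$ is again rational and linear. The sum of these quantities over $w\in V$ does not depend on $s$. Call it $2\sigma(b)$.

Suppose that $\sigma=\sigma(b)>0$. The substitution $s_w=\sigma\lambda_w-e_w(b)/2$ defines an affine bijection $h$ from the hyperplane $\sum_w\lambda_w=1$ onto the solutions of the gate equations. It satisfies $h(\lambda)(S_w)-b_{S_w}=2\sigma\lambda_w$ for all $w\in V$. Hence it maps $\Delta$ onto the set in the statement. It has the form $h_j=\sigma L_j+c_j$, and its coefficients are rational linear functions of $b$.

It remains to choose $b^0$. Take a rational $\sigma_0>0$ so small that each function $h^0_j=\sigma_0L_j+5\eps/2$ maps $\Delta$ into $(2\eps,3\eps)$. Put $b^0_S=h^0(\lambda)(S)$ for gates $S$, and $b^0_{S_w}=h^0(\lambda)(S_w)-2\sigma_0\lambda_w$. These numbers do not depend on $\lambda\in\Delta$. Evaluating the second expression at a point with $\lambda_w=0$, we see that they all lie in $(4\eps,9\eps)\subseteq(0,1/10)$. For $b=b^0$ the construction above gives $\sigma=\sigma_0$ and $h=h^0$. By continuity and the compactness of $\Delta$, all required strict inequalities persist on a neighborhood of $b^0$.
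\end{proof}

\section{Additional details for Section \ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Lemma \ref{lem:eliminator}]
We prove at the same time the version used in Lemma \ref{lem:universal}, in which $U$ is enumerated by a fixed program from an oracle $Z$, and the rules may contain the parameter $\theta=\sum_{i\in Z}2\cdot3^{-i-1}$.

\emph{A machine recognizing $U$.}
Consider nondeterministic machines with finitely many states, $l$ real registers, and finitely many transitions $(s,\gamma,g,s')$. Here $\gamma$ is a finite system of strict rational affine inequalities, and $g$ is a rational affine map of $\RR^l$, whose constant terms may involve $\theta$ in the oracle version. In state $s$ with register contents $z$ satisfying $\gamma$, the machine may pass to state $s'$ with contents $g(z)$. There is an initial state $s_0$ and a final state. We construct a machine which, started in $s_0$ with contents $(x,0,\dots,0)$, where $x\in[0,1]^k$, can reach the final state exactly when $x\in U$.

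We may assume that the balls enumerated for $U$ have dyadic centers in $[0,1)^k$ and radii of the form $2^{-i}$. A counter machine \cite{Minsky} can list these balls. For each ball it outputs $i$ in unary, and the binary digits of each coordinate of the center, least significant digit first. We simulate this counter machine, keeping $x$ unchanged.

A counter with value $n$ is stored as $2^{-n}$, so it is initialized by setting a register to $1$. Incrementing and decrementing are halving and doubling, and the test for zero is a strict comparison with $3/4$. Further registers $c$ and $\rho$, initialized to $0$ and $1$, assemble the current ball. An output digit $a$ applies $t\mapsto(t+a)/2$ to the appropriate coordinate of $c$, and each unary output symbol halves $\rho$. When a ball is complete there are two transitions. One goes to the final state, under the condition $x\in B(c,\rho)$. The other resets $c$ and $\rho$ and resumes the enumeration.

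To answer an oracle query, load $\theta$ into a spare register $t$. Its ternary digits can be read one after another, by applying $t\mapsto3t$ when $t<1/2$ and $t\mapsto3t-2$ when $t>1/2$.

In all these runs the registers stay in $[0,1]$. So we may add to each system $\gamma$ the condition $g(z)\in(-2,2)^l$. Let $L=[-2,2]^l$. Let $A_s^n$ be the set of $z\in L$ such that the final state can be reached from state $s$ and contents $z$ in at most $n$ steps, and let $A_s=\bigcup_nA_s^n$. Since the conditions are strict and the maps are continuous, each $A^n_s$ is relatively open in $L$.

\emph{The pieces and rules.}
For each state $s$, take pieces $X_s=L$ and $Y_s=L\times[0,1]$. Take also three new one-point pieces $a,o,o'$. The rules are as follows.
\begin{itemize}
\item $z\in X_s$ attacks $(c,\rho)\in Y_s$ if $z\in B(c,\rho)$.
\item For each transition $(s,\gamma,g,s')$, the point $(c,\rho)\in Y_{s'}$ attacks $z\in X_s$ if $z$ satisfies $\gamma$ and $g(z)\in B(c,\rho)$.
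\item $a$ attacks every point of $X_s$ when $s$ is the final state.
\item $o$ and $o'$ attack each other, and $o$ attacks every point of every $X_s$.
\item $(c,\rho)\in Y_{s_0}$ attacks $x\in X$ if $(x,0,\dots,0)\in B(c,\rho)$.
\end{itemize}
We have $a\in\G_1$. Neither $o$ nor $o'$ is in $\G\cup\G^+$, so no point of any $X_s$ is accepted. A point $(c,\rho)\in Y_s$ belongs to $\G_{\beta+1}$ exactly when $B(c,\rho)\cap X_s\subseteq\G_\beta^+$.

\emph{Verification.}
First, $A_s^n\subseteq\G_{n+1}^+\cap X_s$, by induction on $n$. For $n=0$ this is due to $a$. Suppose that a transition leads from $z\in X_s$ to $g(z)\in A^n_{s'}$. As $A^n_{s'}$ is relatively open, the point $(g(z),\rho)\in Y_{s'}$ belongs to $\G_{n+2}$ for small $\rho>0$, and it attacks $z$. This completes the induction. The same argument, applied to the last rule, proves (a).

Second, $\G_\beta^+\cap X_s\subseteq A_s$, by induction on $\beta$. This is trivial for the final state. Otherwise, suppose that $z\in X_s$ is attacked by a member of $\G_\beta$. The attacker is some $(c,\rho)\in Y_{s'}$, acting through a transition $(s,\gamma,g,s')$. Then $g(z)\in B(c,\rho)\cap X_{s'}$, so $g(z)\in\G_{\beta'}^+$ for some $\beta'<\beta$. Hence $g(z)\in A_{s'}$ and $z\in A_s$. The same argument, applied to the last rule, proves (b).

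Together these inclusions give $\G^+\cap X_s=A_s=\G_\omega^+\cap X_s$. So every accepted point of $Y_s$ belongs to $\G_{\omega+1}$, which proves (c).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lowerordinals} for $\alpha\le2$]
For $\alpha=0$, take the three-player majority game, in which singletons have worth $0$ and larger coalitions have worth $1$. It is superadditive. In it, and in every nearby game, each imputation is attacked by moving a small amount from a player with the largest payoff to the other two. So $\G=\emptyset$.

For $\alpha=1$, take the two-player games with $v(\{1,2\})>v(\{1\})+v(\{2\})$. They have imputations and no attacks.

For $\alpha=2$, take players $1,1',2,2',p$. Give worth $10$ to each of the pairs $\{1,1'\}$ and $\{2,2'\}$, worth $4$ to $\{p,1,2\}$, worth $21$ to $N$, worth $0$ to singletons, and worth $-1$ to all other non-empty coalitions. Consider a nearby game, translated so that singletons have worth $0$. Let $u_j=v(\{j,j'\})$ and $\delta=v(N)-u_1-u_2$.

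An imputation violating one of the two pairs is attacked by a point of the core: raise the payoffs of that pair until it is tight, give the worth of the other pair to its unprimed member, and give $\delta$ to $p$. Next let $y$ satisfy both pairs and violate $\{p,1,2\}$. If $y_p<\delta$, raise the payoffs of $p,1,2$ until this coalition is tight, keeping the payoff of $p$ below $\delta$. Make both pairs tight, and give what is left to $1'$. This is a point of the core attacking $y$. If $y_p=\delta$, then every attacker of $y$ gives $p$ more than $\delta$, and so violates a pair. Hence $y\in\G_2$.

Thus $\G_2=I\smallsetminus\G_1^+$, and so $\G=\G_2$. The imputation giving $\delta$ to $p$ and $u_j$ to each $j'$ lies in $\G_2\smallsetminus\G_1$. The grounding ordinal is therefore $2$.
\end{proof}

\end{document}
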